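\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\ep}{\widehat\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\MM}{\mathfrak M}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\title{\bfseries Exponentially delayed onset of entropy production in networks of forward-looking agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When two noisy agents with unequal self-anchoring coordinate through discounted Nash optimization, their drift loses its symmetry at fifth order in the planning timescale $\tau$. We ask how long this loss can be postponed in a network. We study linear--quadratic games of $N$ scalar agents with equal independent noises, on the feedback Nash branch that emerges from the myopic limit. If the drift asymmetry starts at order $\tau^\nu$, the normalized entropy production scales as $\tau^{2\nu-2}$. For pairwise coordination with common anchoring on unweighted vertex-transitive graphs with at most $N$ vertices, we prove that the largest finite $\nu$ lies between $2^{N/(\log_2N)^{11}}$ and $2N^{2N}$ for large $N$. It is therefore $\exp(N^{1+o(1)})$. The lower bound comes from explicit Cayley graphs on which the Nash expansion runs a counter, doubling its order at every step. On these graphs, with anchoring equal to the total coupling, the normalized entropy production is doubly exponentially small throughout a fixed interval of dimensionless foresight, yet vanishes at only finitely many points of it. If agents may also hold arbitrarily small quadratic stakes in the states of others, $N\ge3$ identical agents attain exactly $\nu=6\cdot2^{\lfloor(N-1)/6\rfloor}-3$. The upper bound covers these games as well.
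\end{abstract}

\section{Introduction}\label{sec:intro}
A stable linear Langevin system with isotropic noise obeys detailed balance exactly when its drift matrix is symmetric. Any asymmetry sustains a probability current and produces entropy \cite{godreche,loos}. Dey \cite{dey} recently showed that foresight alone can create such an asymmetry. In his model two agents pay the same penalty for disagreeing, so their instantaneous costs form a potential game \cite{monderer}. Their Nash drift is symmetric at first and third order in the planning timescale $\tau$. It becomes asymmetric at fifth order if their self-anchoring strengths differ, and stays symmetric if the agents are identical. For this pair, five orders of the expansion decide whether detailed balance holds.

Known results for larger populations of identical agents point toward reversibility. Lacker and Soret \cite{lacker} solved a finite-horizon game in which each player tracks the average of its neighbors, and their feedback matrix is symmetric on every vertex-transitive graph. Hu, Long and Zhou \cite{hu} treated a more general model of that type. Stationary equilibria of mean-field games with quadratic or entropic control costs also satisfy detailed balance; see \cite{hiura} and the references there. We know of no earlier bound on how late a violation can appear in a finite network, and of no example later than the fifth order of \cite{dey}.

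Our methods have relatives in theoretical computer science. Repeated squaring is the standard way to obtain exponentially high degrees from small systems of equations, and singly exponential bounds on the order of algebraic power series are known \cite{balaji}. Exponentially large patterns can be needed to distinguish two graphs by homomorphism counts \cite{lichter,curticapean}; the construction in \cite{curticapean} compiles a counter over $\F_2$ into a pair of graphs. Those results ask whether some count differs between two graphs. Here we need a single graph on which the Nash drift is symmetric up to a given order, and on which the particular signed sum dictated by the Riccati equations then fails to cancel.

The problem we address is the following: \emph{if $N$ identical agents with reciprocal preferences violate detailed balance, how large can the order $\nu$ in $\tau$ of their drift asymmetry be?} We work throughout on the Nash branch that emerges from $\tau=0$. First we place the coordination cost of \cite{dey} on the edges of a connected, unweighted, vertex-transitive graph, with a common anchoring strength. Let $\nu_{\max}(N)$ be the largest finite order among such games with at most $N$ agents. We prove that, for all sufficiently large $N$,
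\begin{equation}
 2^{N/(\log_2N)^{11}}\le\nu_{\max}(N)<2N^{2N}.
 \label{eq:main}
\end{equation}
Thus $\log\nu_{\max}(N)$ equals $N$ up to logarithmic factors. The graphs of Sec.~\ref{sec:coord} give the lower bound for all positive values of the cost parameters. The upper bound, derived in Sec.~\ref{sec:ep}, holds for identical agents with any convex quadratic costs admitting a strictly convex potential. In that wider class, Sec.~\ref{sec:stakes} gives an example with $\nu=6\cdot2^{\lfloor(N-1)/6\rfloor}-3$ for every $N\ge3$. The remaining gap in $\log\nu$ is then a factor of order $\log N$.

\section{Network model and its feedback Nash branch}\label{sec:model}
\subsection{Dynamics, costs, and symmetry}
Each of $N\ge2$ agents controls one scalar state and minimizes its own discounted cost:
\begin{equation}
 dx_i=u_i\,dt+\sqrt{2D}\,dW_i,\qquad
 J_i=\E\int_0^\infty e^{-t/\tau}\Big[c_i(\bm x)+\frac r2u_i^2\Big]dt,\qquad
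 c_i=\tfrac12\bm x^TQ_i\bm x .
\end{equation}
The $W_i$ are independent Wiener processes, $D,r>0$, and all states are even under time reversal. Write $E_i=\bm e_i\bm e_i^T$. We assume that each $Q_i$ is symmetric positive semidefinite and that $K=\sum_iE_iQ_i$ is symmetric positive definite. Then $\frac12\bm x^TK\bm x$ is an instantaneous potential.

\emph{Reciprocal coordination} on a simple undirected graph with adjacency matrix $A$ means
\begin{equation}
 c_i(\bm x)=\frac a2\sum_jA_{ij}(x_i-x_j)^2+\frac{b_i}2x_i^2,\qquad a,b_i>0.
 \label{eq:coord}
\end{equation}
A single edge gives the game of \cite{dey}. We set the preferred states to zero, since they do not enter the drift matrix.

A \emph{symmetry} is a permutation $g$ of the agents, viewed also as a matrix, with $Q_{g(i)}=gQ_ig^T$ for all $i$. We call the agents \emph{identical} if the symmetries act transitively. This holds in Eq.~\eqref{eq:coord} when the graph is vertex-transitive and $b_i=b$.

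\subsection{Riccati system and a closed equation for the drift}
A linear feedback profile $u_i^*=-\bm e_i^TP_i\bm x/r$, with $P_i$ symmetric, produces the drift $-B\bm x$, where $B=r^{-1}\sum_iE_iP_i$. The Nash conditions are
\begin{equation}
 \frac{P_i}\tau=Q_i-\frac1r\Big[P_iE_iP_i+\sum_{j\ne i}(P_iE_jP_j+P_jE_jP_i)\Big].
 \label{eq:riccati}
\end{equation}
Put $\eps=\tau^2/r$, $R_i=-\tau P_i/r$, and $U=\sum_iE_iR_i=-\tau B$. Then Eq.~\eqref{eq:riccati} reads
\begin{equation}
 \mathcal L_UR_i=-\eps Q_i-U^TE_iU,\qquad \mathcal L_UY\equiv Y-YU-U^TY .
 \label{eq:scaled}
\end{equation}
Matching powers of $\eps$ gives a unique power-series solution without constant term, and $U=-\eps K+O(\eps^2)$. For small $\tau$ it converges and defines a stabilizing feedback Nash equilibrium (Appendix~\ref{app:conv}). This is the branch followed in \cite{dey}, and all our statements refer to it. By uniqueness, $U$ commutes with every symmetry.

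The matrices $R_i$ can be eliminated. Let $M(s)=e^{sU}$. Integrating the derivative of $e^{-s}M^TYM$ gives the usual Lyapunov formula $\mathcal L_U^{-1}Y=\int_0^\infty e^{-s}M^TYM\,ds$. We read such integrals order by order in $\eps$. Each coefficient is then a polynomial in $s$, and $\int_0^\infty e^{-s}s^k\,ds=k!$. Taking the $i$th row of $R_i$ for every $i$ yields
\begin{equation}
 U=-\int_0^\infty e^{-s}\big[\eps\,\Phi(M)+\diag(UM)\,U\big]M\,ds,\qquad
 \Phi(M)\equiv\sum_iE_iM^TQ_i ,
 \label{eq:master}
\end{equation}
where $\diag$ denotes the diagonal part. For reciprocal coordination,
\[
 Q_iM\bm e_i=a\sum_jA_{ij}(M_{ii}-M_{ji})(\bm e_i-\bm e_j)+b_iM_{ii}\bm e_i ,
\]
so that, with $\circ$ the entrywise product,
\begin{equation}
 \Phi(M)=\diag(M)K-a\diag(AM)+a\,A\circ M^T .
 \label{eq:phi}
\end{equation}
Appendix~\ref{app:checks} recovers the fifth-order law of \cite{dey} from these two equations.

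\section{Entropy production and the onset order}\label{sec:ep}
\subsection{Drift asymmetry controls entropy production}
Let $B_{\rm s}$ and $B_{\rm a}$ be the symmetric and antisymmetric parts of $B$. For small $\tau$, $B_{\rm s}$ is positive definite. The stationary covariance solves $B\Sigma+\Sigma B^T=2DI$, and the entropy-production rate is \cite{godreche}
\begin{equation}
 \sigma=D^{-1}\tr\big[(B-D\Sigma^{-1})\Sigma(B-D\Sigma^{-1})^T\big].
\end{equation}
As in \cite{dey}, we normalize it as $\ep=\sigma/\tr B$.

The matrix $(B-D\Sigma^{-1})\Sigma$ is antisymmetric. Hence $D\sigma$ is the minimum of $\tr[(B-Y)\Sigma(B-Y)^T]$ over symmetric $Y$. This minimum lies between $\lambda_{\min}(\Sigma)\|B_{\rm a}\|_F^2$ and $\lambda_{\max}(\Sigma)\|B_{\rm a}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. By the Lyapunov equation, a unit eigenvector $\bm v$ of $\Sigma$ has eigenvalue $D/(\bm v^TB_{\rm s}\bm v)$. Therefore
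\begin{equation}
 \frac{\|B_{\rm a}\|_F^2}{\lambda_{\max}(B_{\rm s})}\le\sigma\le\frac{\|B_{\rm a}\|_F^2}{\lambda_{\min}(B_{\rm s})} .
 \label{eq:twosided}
\end{equation}
If the first nonzero term of $U-U^T$ is of order $\eps^n$, we define the \emph{onset order} as $\nu=2n-1$. As $\tau\to0$,
\begin{equation}
 \|B_{\rm a}\|_F\asymp\tau^\nu,\qquad \sigma\asymp\tau^{2\nu-1},\qquad \ep\asymp\tau^{2\nu-2},
 \label{eq:scaling}
\end{equation}
with positive constants depending on the game. If $U=U^T$ identically, we set $\nu=\infty$, and then $\sigma=0$.

\subsection{A ceiling on the onset order}\label{sec:ceiling}
We use B\'ezout's inequality in the following form \cite[Sec.~12.3]{fulton}. At an isolated common zero of $k$ complex polynomials in $k$ variables, the local quotient ring has dimension at most the product of their degrees. The argument is in the spirit of \cite{balaji}. To obtain a nearly sharp bound we apply it to $U$ alone, after eliminating the $R_i$.

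Let $\mathcal A$ be the space of matrices commuting with all symmetries. Its dimension $d$ is the number of orbits on ordered pairs of agents. Thus $d\le N^2$ always, and $d\le N$ for identical agents. Regard $\mathcal L_U$ as an operator on symmetric matrices, and consider
\begin{equation}
 (\det\mathcal L_U)\,U+\sum_iE_i\,(\operatorname{adj}\mathcal L_U)(\eps Q_i+U^TE_iU)=0,\qquad U\in\mathcal A .
 \label{eq:poly}
\end{equation}
The left side is equivariant under the symmetries, so it lies in $\mathcal A$. We thus have $d$ equations in the $d+1$ unknowns $(\eps,U)$. Each has degree at most $N(N+1)/2+1\le N^2$.

At the origin the Jacobian with respect to $U$ is the identity. Near the origin the equations therefore define the smooth curve $U=U(\eps)$, with local coordinate $\eps$. Suppose that $U_{ij}(\eps)-U_{ji}(\eps)$ has finite order $n$. Adding the linear equation $U_{ij}=U_{ji}$ makes the origin an isolated zero with local quotient ring $\mathbb C[\eps]/(\eps^n)$. Hence $n\le N^{2d}$, and we obtain
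\begin{equation}
 \nu=\infty\qquad\text{or}\qquad\nu<2N^{2d}.
 \label{eq:ceiling}
\end{equation}
For identical agents this is the upper bound in Eq.~\eqref{eq:main}. By Eq.~\eqref{eq:scaling} it is also a lower bound on entropy production. \emph{At short foresight, $N$ identical agents are either exactly reversible or satisfy $\ep\ge C\tau^{4N^{2N}}$, with $C>0$ depending on the game.}

\subsection{Weighted algebras and leading coefficients}\label{sec:weighted}
Both constructions below require control of exponentially many orders of Eq.~\eqref{eq:master}. Suppose the agents are the elements of a group $G$ and left multiplications are symmetries. Identify $f\in\R[G]$ with the matrix with entries $f(g^{-1}g')$. These are exactly the matrices commuting with left multiplications. Each has a constant diagonal, whose value we denote by $\av f$, and $\Phi$ maps $\R[G]$ to itself.

Let $\OO=\R[[\eps]]$. We call $\MM\subseteq\R[G][[\eps]]$ a \emph{weighted algebra} if it is an $\OO$-subalgebra that contains $I$ and satisfies $\eps\Phi(\MM)\subseteq\MM$. By the elementary divisor theorem, $\MM$ has a basis $\eps^{w_k}v_k$, where the $v_k$ are part of an $\OO$-basis of $\R[G][[\eps]]$. In particular, $\MM$ is closed under $\eps$-adic limits.

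The right side of Eq.~\eqref{eq:master}, as a function of $U$, preserves the elements of $\MM$ without constant term. If two such inputs agree modulo $\eps^k$, their images agree modulo $\eps^{k+1}$. Iteration from zero therefore converges to the Nash solution inside $\MM$. Moreover $\av{UM}$ is divisible by $\eps$, so the second term of Eq.~\eqref{eq:master} lies in $\eps\MM$. For every weighted algebra we conclude that
\begin{equation}
 U\in\MM,\qquad U\equiv\int_0^\infty e^{-s}F(s)\,e^{sU}ds\pmod{\eps\MM},\qquad F(s)=-\eps\Phi(M(s)).
 \label{eq:reduced}
\end{equation}
Since $U^p\in\eps\MM$ for $p>\max_kw_k$, both $M(s)$ and $F(s)$ are polynomials in $s$ in the finite-dimensional algebra $\MM/\eps\MM$. The first statement in Eq.~\eqref{eq:reduced} will show that low orders are symmetric. The second will give the first asymmetric coefficient.

\section{Reciprocal coordination: exponentially delayed irreversibility}\label{sec:coord}
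Take Eq.~\eqref{eq:coord} on a vertex-transitive graph of degree $\delta$, with $b_i=b$. Absorbing $a$ into $\eps$, we may set $a=1$ when computing $\nu$. Equation~\eqref{eq:phi} becomes
\begin{equation}
 -\eps\Phi(M)=\eps\av MA-\eps\,A\circ M^T+\eps\big[\av{AM}-(\delta+b)\av M\big]I .
 \label{eq:phitrans}
\end{equation}

\subsection{Identical agents and a seventh-order law}
Without the entrywise product in Eq.~\eqref{eq:phitrans}, every coefficient of $U$ would be a polynomial in $A$ and hence symmetric. That product records how strongly each neighbor will follow a displacement of a given agent. Its entries can differ between edges even when all agents are equivalent. The first such difference comes from triangles, and Appendix~\ref{app:checks} gives
\begin{equation}
 B-B^T=\frac{3a^4}{r^4}\big[(A\circ A^2)A-A(A\circ A^2)\big]\tau^7+O(\tau^9).
 \label{eq:seven}
\end{equation}
For example, twelve identical agents on the truncated tetrahedron are irreversible with $\nu=7$.

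To postpone the onset, we let a symmetric disturbance travel through many Fourier sectors before it meets a matrix with which it does not commute. The entrywise product moves it between sectors. Within a sector, the matrix product multiplies two copies of it and so doubles its order. A small program prescribes the route.

\subsection{Affine programs and a counter}\label{sec:program}
We use a variant of the affine programs familiar from program analysis \cite{karr}. A \emph{program} on $\F_2^m$ consists of:
\begin{itemize}
\item $N_{\rm m}$ \emph{modes} $\ell$, each with a linear subspace $V_\ell$;
\item $N_{\rm t}$ \emph{transitions} $j$, each with an origin mode, a different target mode, and a nonempty affine subspace $T_j$, its \emph{test};
\item an initial configuration $(\ell_\ini,\eta_\ini)$ and a final configuration $(\ell_\out,\eta_\out)$.
\end{itemize}
In a configuration $(\ell,\eta)$, a run may replace $\eta$ by any element of $\eta+V_\ell$. If $\ell$ is the origin of $j$ and $\eta\in T_j$, it may also pass to the target of $j$, keeping $\eta$. Let $L$ be the least number of transitions in a run from the initial to the final configuration. We assume $L<\infty$.

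The size of our graph will be exponential in $N_{\rm m}$ and $N_{\rm t}$. We therefore need $L$ of order $2^m$ with very few instructions. A counter whose registers double in length achieves this.

Let $m\ge2$ and $k_*=\lceil\log_2m\rceil$. For $0\le k<k_*$, register $\xi_k$ consists of bits $2^k+1,\dots,\min(2^{k+1},m)$. Its length $m_k$ satisfies $1\le m_k\le2^k$. Its \emph{lower block} consists of bits $1,\dots,2^k$, and $v_k$ denotes the first $m_k$ of these bits. Identify $\F_2^{m_k}$ with a field and choose a generator $\gamma_k$ of its multiplicative group. If $\xi_k=\gamma_k^{\,i}$ with $0\le i\le2^{m_k}-2$, the register displays the digit $i$.

There is one home mode, with $V=0$. For each $k$ there are three further modes and four transitions:
\begin{center}
\begin{tabular}{lll}
\toprule
Transition&Test&Bits spanning $V$ of the target\\
\midrule
home $\to(k,1)$&bit 1 is zero, lower digits are maximal&lower block\\
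$(k,1)\to(k,2)$&$v_k=\xi_k$&register $k$\\
$(k,2)\to(k,3)$&$\xi_k=\gamma_kv_k$&lower block\\
$(k,3)\to$ home&bit 1 is zero, lower digits are zero&none\\
\bottomrule
\end{tabular}
\end{center}
All tests are affine over $\F_2$. The run starts at home with all digits zero and ends at home with all digits maximal. In both configurations bit 1 is zero.

The $k$th loop can be entered only when the lower digits are maximal. It resets them, advances digit $k$ cyclically, and leaves the higher digits unchanged. Read the digits as a mixed-radix integer. Each loop increases this integer by at most one, and an increase by one is always available before the end. Hence $L=4\big(\prod_k(2^{m_k}-1)-1\big)$.

We have $\sum_km_k=m-1$, and $m_k=2^k$ except possibly for the last register. Also $\prod_{k\ge0}(1-2^{-2^k})\ge\frac38\cdot\frac{14}{15}>\frac13$. The product in $L$ is thus at least $2^m/12$, and
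\begin{equation}
 N_{\rm m}=3k_*+1,\qquad N_{\rm t}=4k_*,\qquad L\ge\frac{2^m}3-4 .
 \label{eq:counter}
\end{equation}

\subsection{The Cayley graph of a program}\label{sec:graph}
The construction applies to any program.

\emph{Separating the tests.} Let $m'=\lceil\log_2(N_{\rm t}+2)\rceil$ and $\widehat H=\F_2^m\times\F_2^{m'}\times\F_2$. Call a vector \emph{even} or \emph{odd} according to its last bit. Replace $V_\ell$ by $V_\ell\times\F_2^{m'}\times\{0\}$. To each $T_j$, to $\eta_\ini$, and to $\eta_\out$ append a distinct tag in $\F_2^{m'}$ and the last bit $1$. Tags can be changed freely in every mode, so $L$ is unchanged.

Add an \emph{entry transition} $j=0$ with no origin, target $\ell_\ini$, and $T_0=\{\eta_\ini\}$. The sets $T_0,\dots,T_{N_{\rm t}},\{\eta_\out\}$ are now pairwise disjoint. The odd vectors of $\operatorname{span}T_j$ are exactly those of $T_j$.

For odd $\eta$, let the \emph{depth} $d_\ell(\eta)\in\{1,2,\dots,\infty\}$ be the least number of transitions needed to reach $(\ell,\eta)$, counting the entry. Assign depth zero to the missing origin of the entry. Depth is constant on cosets of $V_\ell$, and $d_{\ell_\out}(\eta_\out)=L+1$.

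Call $(\ell,\eta)$ \emph{tight} if $\eta\in T_j$ for a transition $j:\ell_1\to\ell$ with $d_\ell(\eta)=d_{\ell_1}(\eta)+1<\infty$. The entry counts as such a transition. The last transition of a shortest run shows that every coset of $V_\ell$ of finite depth contains a vector $\eta$ with $(\ell,\eta)$ tight.

\emph{The group.} Let $H$ be the elementary abelian $2$-group with character group $\widehat H$. We add characters and write their values as $\eta(h)=\pm1$. Let $X$ be the elementary abelian $2$-group with independent generators $p_\ell,q_\ell$ for each mode and $\kappa_j$ for each transition, including the entry.

Choose $z\in H$ with $\eta_\out(z)=-1$. For $x\in X$, let $\lambda(x)\in\{0,1\}$ be the exponent of $p_{\ell_\out}$ in $x$. Define
\begin{equation}
 G=(X\times H)\rtimes\{1,\beta\},\qquad \beta^2=1,\qquad \beta\,xh\,\beta=xh\,z^{\lambda(x)} .
\end{equation}
The subgroup $H$ is central, $G/H$ is an elementary abelian $2$-group, and
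\begin{equation}
 |G|=2^{\,m+m'+2N_{\rm m}+N_{\rm t}+3}.
 \label{eq:size}
\end{equation}

\emph{The edges.} We call the following elements $c$ \emph{active}, and attach a subspace $V(c)\subseteq\widehat H$ to each.
\begin{center}
\begin{tabular}{lll}
\toprule
Type&Elements $c$&$V(c)$\\
\midrule
signals of mode $\ell$&$p_\ell,\ q_\ell$&$V_\ell$\\
keys of $j:\ell_1\to\ell_2$&$\kappa_j,\ \kappa_jo_jp_{\ell_2},\ \kappa_jo_jq_{\ell_2}$&$\operatorname{span}T_j$\\
exit&$\beta$&$\{0,\eta_\out\}$\\
\bottomrule
\end{tabular}
\end{center}
Here $o_j=p_{\ell_1}q_{\ell_1}$, and $o_0=1$ for the entry. Our graph is the Cayley graph of $G$ with connection set
\[
 \{ch:\ c\text{ active},\ h\in V(c)^\perp\}.
\]
This set consists of involutions, so the graph is simple and undirected. The subgroup it generates contains $X$, $\beta$, $\ker\eta_\out$, and $z=(p_{\ell_\out}\beta)^2$. The graph is therefore connected.

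\emph{Fourier sectors.} The elements $\pi_\eta=|H|^{-1}\sum_h\eta(h)h$ are orthogonal central idempotents with sum $I$. The \emph{cells} $[c,\eta]=c\pi_\eta$, with $c\in X\cup X\beta$, form a basis of $\R[G]$. We call $\eta$ the \emph{sector} of the cell.

Cells in different sectors have product zero. Within a sector, $[c,\eta][c',\eta]=\pm[c'',\eta]$ with $c''\equiv cc'$ modulo $H$, and the sign is positive if $c,c'\in X$. Transposition gives $[c,\eta]^T=\eta(c^2)[c,\eta]$. Thus every cell is symmetric except for
\begin{equation}
 [x\beta,\eta]\quad\text{with }\lambda(x)=1\text{ and }\eta(z)=-1,
 \label{eq:anti}
\end{equation}
and these cells are antisymmetric.

The indicator of $V^\perp$ is $|V|^{-1}\sum_{\zeta\in V}\zeta(h)$. With $h_c=|V(c)^\perp|$, it follows that
\begin{equation}
 A=\sum_{c\text{ active}}h_c\sum_{\eta\in V(c)}[c,\eta],\qquad
 A\circ[c,\eta]=\frac1{|V(c)|}\sum_{\zeta\in V(c)}[c,\eta+\zeta]\quad(c\text{ active}).
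 \label{eq:Acells}
\end{equation}
If $c$ is not active, $A\circ[c,\eta]=0$.

\subsection{Why the lower orders are symmetric}\label{sec:weights}
Put $n_\ell(\eta)=1$ for even $\eta$, and
\begin{equation}
 n_\ell(\eta)=3\big(2^{d_\ell(\eta)}-1\big)\quad\text{for odd }\eta .
\end{equation}
Increasing the depth by one sends $n$ to $2n+3$, and depth zero corresponds to $n=0$.

In sector $\eta$ we allow the following \emph{letters}. The signals $p_\ell,q_\ell$ are letters of weight $n_\ell(\eta)$ whenever this is finite. A key or the exit $c$ is a letter of weight one whenever $\eta\in V(c)$. Let $w(c,\eta)$ be the least total weight of a set of letters whose product is $c$ modulo $H$. It is zero for $c=1$ and infinite if no such set exists. Define
\begin{equation}
 \MM=\bigoplus_{w(c,\eta)<\infty}\OO\,\eps^{w(c,\eta)}[c,\eta].
\end{equation}
Taking symmetric differences of sets shows that $w$ is subadditive in each sector. Hence $\MM$ is an algebra containing $I$. It is also closed under transposition.

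\emph{Weights of active cells.} We claim that
\begin{align}
 w(c,\eta)&=\begin{cases}1,&\eta\in V(c),\\ \infty,&\text{otherwise},\end{cases}
 &&\text{if $c$ is a key or the exit},\label{eq:wkey}\\
 w(c,\eta)&=\begin{cases}n_\ell(\eta)-1,&(\ell,\eta)\text{ tight},\\ n_\ell(\eta),&\text{otherwise},\end{cases}
 &&\text{if }c\in\{p_\ell,q_\ell\}.\label{eq:wsignal}
\end{align}
The generator $\kappa_j$ occurs only in the three keys of $j$, which share the same subspace, and $\beta$ occurs only in the exit. This proves Eq.~\eqref{eq:wkey}. Equation~\eqref{eq:wsignal} is immediate for even $\eta$.

Now let $\eta$ be odd and take $c=p_\ell$; the case of $q_\ell$ is the same. At most one transition $j:\ell_1\to\ell_2$ has keys in this sector, namely one with $\eta\in T_j$. A set with product $p_\ell$ cannot contain the exit, and it contains zero or two keys. With no keys it is $\{p_\ell\}$, of weight $n_\ell(\eta)$.

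Two keys multiply to one of
\[
 o_jp_{\ell_2},\qquad o_jq_{\ell_2},\qquad p_{\ell_2}q_{\ell_2}.
\]
Unless the mode-$\ell$ part of this product is exactly $p_\ell$, the set must also contain $p_\ell$ or $q_\ell$, and its weight exceeds $n_\ell(\eta)$. The only remaining possibility is $\ell=\ell_2$ with the set
\begin{equation}
 \{p_{\ell_1},\ q_{\ell_1},\ \kappa_j,\ \kappa_jo_jp_\ell\},
 \label{eq:minset}
\end{equation}
where the first two letters are absent for the entry. Its weight is $2n_{\ell_1}(\eta)+2$.

If $(\ell,\eta)$ is tight, this weight equals $n_\ell(\eta)-1$. If it is not tight, then either the set is unavailable or $d_\ell(\eta)\le d_{\ell_1}(\eta)$, in which case its weight exceeds $n_\ell(\eta)$. This proves Eq.~\eqref{eq:wsignal}. It also shows that, in the tight case, Eq.~\eqref{eq:minset} is the unique set of least weight.

\emph{Closure.} Every cell of $A$ in Eq.~\eqref{eq:Acells} has weight one, since each $V_\ell$ consists of even vectors. Thus $\eps A\in\MM$. For active $c$, the weights along a coset of $V(c)$ are all infinite or differ by at most one. Thus $\eps A\circ\MM\subseteq\MM$. By Eq.~\eqref{eq:phitrans}, $\MM$ is a weighted algebra, and so $U\in\MM$.

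\emph{Antisymmetric cells.} The exit is a letter only in sectors $0$ and $\eta_\out$. By Eq.~\eqref{eq:anti}, an antisymmetric cell of finite weight must lie in sector $\eta_\out$. That sector has no keys, so the cell requires both letters $p_{\ell_\out}$ and $\beta$. The unique lightest antisymmetric cell is therefore $[p_{\ell_\out}\beta,\eta_\out]$, and
\begin{equation}
 U-U^T=O(\eps^{n_*}),\qquad n_*=n_{\ell_\out}(\eta_\out)+1=6\cdot2^L-2 .
 \label{eq:nstar}
\end{equation}

\subsection{Why the asymmetry survives}\label{sec:survive}
It remains to show that this cell has a nonzero coefficient at order $\eps^{n_*}$. We work in $\MM/\eps\MM$, with basis $g_{c,\eta}=\eps^{w(c,\eta)}[c,\eta]$. Let $M_{c,\eta}(s)$ be the coordinates of $M(s)$ in this basis.

\emph{The source term.} Since $\av M=1+O(\eps)$, Eq.~\eqref{eq:phitrans} gives $F\equiv\eps A-\eps A\circ M^T$. Active cells are symmetric, and for active $c$
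\[
 \eps A\circ g_{c,\eta'}=\frac1{|V(c)|}\sum_{\eta\in\eta'+V(c)}\eps^{1+w(c,\eta')-w(c,\eta)}g_{c,\eta}.
\]
By Eqs.~\eqref{eq:wkey} and \eqref{eq:wsignal}, a term survives in the quotient only if $c$ is a signal of some mode $\ell$, with $(\ell,\eta')$ tight and $(\ell,\eta)$ not tight.

In an odd sector the source is therefore $F_\eta(s)=\sum_cf_{c,\eta}(s)g_{c,\eta}$. The sum runs over the letters of that sector other than tight signals. For keys and the exit, $f_{c,\eta}=h_c>0$. For signals,
\begin{equation}
 f_{c,\eta}(s)=-\frac1{|V_\ell|}\sum_{\substack{\eta'\in\eta+V_\ell\\(\ell,\eta')\text{ tight}}}M_{c,\eta'}(s),\qquad c\in\{p_\ell,q_\ell\}.
 \label{eq:transfer}
\end{equation}
For every letter in this sum, $w(c,\eta)$ equals the weight of the letter.

\emph{Expansion in words.} Fix an odd sector and suppress its index. The $g_c$ with $c\ne1$ span a nilpotent ideal, because their weights are positive and add in every nonzero product. This ideal contains $F$, and hence $U$ by Eq.~\eqref{eq:reduced}. With the polynomials $f_c$ held fixed, finitely many iterations of Eq.~\eqref{eq:reduced}, starting from zero, therefore give $U$.

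These iterations express $M(s)=e^{sU}$ as the unit of the sector plus a sum of words $g_{c_1}\cdots g_{c_k}$. They use only sums, products, the exponential series, and the positive moments $\int_0^\infty e^{-s}s^i\,ds$. Consequently:
\begin{itemize}
\item The coefficient of a word is a polynomial in $s$ without constant term. Each of its coefficients is multilinear, with nonnegative coefficients, in the coefficient vectors of $f_{c_1},\dots,f_{c_k}$.
\item Its $s^k$ coefficient is $\frac1{k!}\prod_{i=1}^k\int_0^\infty e^{-s}f_{c_i}(s)\,ds$.
\end{itemize}
A word is nonzero in the quotient exactly when it lists a set of letters of least weight for its product.

\emph{Absence of cancellation.} Call a polynomial \emph{positive} if it is nonzero, has nonnegative coefficients, and has no constant term. We prove by induction on the depth that $M_{p_\ell,\eta}$ and $M_{q_\ell,\eta}$ are positive whenever $(\ell,\eta)$ is tight.

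Let $\eta\in T_j$. Only orderings of the set in Eq.~\eqref{eq:minset} contribute to $M_{p_\ell,\eta}$. Each of these words equals $+g_{p_\ell,\eta}$, since its letters lie in $X$. The two keys have positive constant sources. This settles the entry transition.

Otherwise let $\ell_1$ be the origin of $j$. The pair $(\ell_1,\eta)$ is not tight, because $\eta$ passes only the test of $j$ and the target of $j$ differs from $\ell_1$. Its depth is one less than that of $(\ell,\eta)$, and its coset contains a tight pair. By induction and Eq.~\eqref{eq:transfer}, both $-f_{p_{\ell_1},\eta}$ and $-f_{q_{\ell_1},\eta}$ are positive. The two minus signs cancel by multilinearity, and the $s^4$ coefficient is strictly positive. The same argument applies to $q_\ell$, completing the induction.

\emph{The exit.} The pair $(\ell_\out,\eta_\out)$ is not tight. Write $f(s)=\sum_kf_ks^k$ for the source of $p_{\ell_\out}$ in sector $\eta_\out$. By Eq.~\eqref{eq:transfer}, $-f$ is positive. Put $g=g_{p_{\ell_\out},\eta_\out}$ and $g'=g_{\beta,\eta_\out}$, so that $g'g=-gg'$. Only these two words contribute to the lightest antisymmetric cell. By Eq.~\eqref{eq:reduced}, their contribution to $U$ is
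\begin{equation}
 h_\beta\Big(\int_0^\infty se^{-s}f\,ds\Big)gg'+h_\beta\Big(\int_0^\infty e^{-s}f\,ds\Big)g'g
 =h_\beta\Big(\sum_{k\ge1}k\cdot k!\,f_k\Big)gg'\ne0 .
\end{equation}
The order in Eq.~\eqref{eq:nstar} is thus exact. \emph{For every program with finite shortest run $L$, and all $a,b,r>0$, reciprocal coordination with common anchoring on its Cayley graph has}
\begin{equation}
 \nu=12\cdot2^L-5 .
 \label{eq:exact}
\end{equation}

\subsection{Dependence on network size and finite foresight}
Apply Eq.~\eqref{eq:exact} to the counter. By Eqs.~\eqref{eq:counter} and \eqref{eq:size}, its graph has
\[
 |G|=2^{\,m+m'+10k_*+5}=O(2^mm^{10}\log m)
\]
vertices. This number grows by a factor of at most $2^{12}$ when $m$ increases by one. Given a large $N$, choose the largest $m$ with $|G|\le N$. Then $m\le\log_2N$, and for an absolute constant $C>0$,
\[
 L\ge\frac{CN}{(\log N)^{10}\log\log N}.
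\]
For large $N$ this exceeds $N/(\log_2N)^{11}$. Since $\nu\ge2^L$, the proof of Eq.~\eqref{eq:main} is complete.

The delay also suppresses entropy production at finite foresight. Let the anchoring equal the total coupling, $b=\delta a$, and use the dimensionless foresight $\theta=\tau\sqrt{b/r}$. Appendix~\ref{app:conv} shows that, on every vertex-transitive graph with finite $\nu$,
\begin{equation}
 \ep\le9\,(60\theta^2)^{\nu-1}\le36\cdot4^{-\nu}\qquad\text{for }0<\theta^2\le\tfrac1{240},
 \label{eq:finite}
\end{equation}
and that $\ep$ has only finitely many zeros in this interval. The interval does not depend on the graph. At all its other points, the graphs just constructed satisfy
\begin{equation}
 0<\ep\le36\exp\!\big(-2^{N/(\log_2N)^{11}}\big).
\end{equation}

\section{Direct stakes: a purely exponential law}\label{sec:stakes}
For two agents, a direct stake in the partner's state brings the onset forward to third order \cite{dey}. Among many agents, suitably chosen stakes produce an exponentially late onset, without the logarithmic loss of Sec.~\ref{sec:coord}.

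\subsection{Costs and weighted algebra}
Let $N\ge3$, $G=\mathbb Z_N$, and $L=\lfloor(N-1)/6\rfloor$. Let $\Pi_0$ project onto constant vectors. For $1\le k\le3L$, let $\Pi_k$ be the real rank-two projector onto the Fourier modes $\pm k$. The complete graph has $A=N\Pi_0-I$. With $S$ the cyclic shift, define the circulant matrices
\begin{gather*}
 Y_k=\Pi_{3k}-\Pi_{3k-2},\qquad Z_k=\Pi_{3k}-2\Pi_{3k-1}+\Pi_{3k-2}\qquad(1\le k\le L),\\
 Z_0=A,\qquad Y_{L+1}=S-S^T .
\end{gather*}
For $\gamma>0$ take
\begin{equation}
 c_i=\frac a2\sum_j(x_i-x_j)^2+\frac b2x_i^2-a\gamma\sum_{k=0}^L(Z_k\bm x)_i(Y_{k+1}\bm x)_i .
 \label{eq:stakes}
\end{equation}
All $Y_k$ and $Z_k$ have zero diagonal, so the last term does not depend on $x_i$. The instantaneous incentives and the potential are those of all-to-all coordination. The agents are identical, and each $c_i$ is strictly convex for small $\gamma$.

Set $a=1$ again. The stakes add to Eq.~\eqref{eq:phitrans} the term
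\begin{equation}
 \eps\gamma\sum_{k=0}^L\big(\av{Z_kM}Y_{k+1}+\av{Y_{k+1}M}Z_k\big).
 \label{eq:phistakes}
\end{equation}
Let $n_k=3\cdot2^{k-1}-1$, so that $n_1=2$ and $n_{k+1}=2n_k+1$. Let $\mathcal C_k$ be the span of $\Pi_{3k-2},\Pi_{3k-1},\Pi_{3k}$, and put
\[
 \MM=\OO I+\OO\eps\Pi_0+\sum_{k=1}^L\big(\OO\eps^{n_k}Y_k+\eps^{2n_k}\mathcal C_k[[\eps]]\big)+\eps^{n_{L+1}}\R[G][[\eps]] .
\]
Orthogonality of the projectors makes $\MM$ an algebra, and it is closed under transposition.

For $1\le k\le L$ we have $\av{Y_k}=\av{Z_k}=\av{Z_kY_k}=0$. Also $\av{Z_0}=0$, and $\av{Y_{L+1}M}=0$ for symmetric $M$. Hence, for $M\in\MM$ and $0\le k\le L$,
\[
 \av{Z_kM}\in\eps^{n_{k+1}-1}\OO,\qquad \av{Y_{k+1}M}\in\eps^{n_{k+1}}\OO .
\]
The first terms in Eq.~\eqref{eq:phistakes} therefore lie in $\MM$, and the second terms lie in $\eps\MM$. Finally, $\eps A\in\MM$ and $A\circ M^T=M^T-\av MI\in\MM$. Thus $\MM$ is a weighted algebra.

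\subsection{Leading coefficients and onset order}
Put $g_0=\eps A$ and $g_k=\eps^{n_k}Y_k$ for $1\le k\le L+1$. Modulo $\eps\MM$ the source is $F\equiv\sum_{k=0}^{L+1}f_k(s)g_k$. Here $f_0=1$, and $f_{k+1}$ is the coefficient of $\eps^{n_{k+1}-1}$ in $\gamma\av{Z_kM(s)}$. This coefficient depends only on $M$ modulo $\eps\MM$.

All products of two or more of the $g_k$ vanish in the quotient, except $g_k^2$ for $1\le k\le L$. Writing $\mu_k=\int_0^\infty e^{-s}f_k\,ds$ and $\mu_k'=\int_0^\infty se^{-s}f_k\,ds$, Eq.~\eqref{eq:reduced} gives
\[
 U\equiv\sum_{k=0}^{L+1}\mu_kg_k+\sum_{k=1}^L\mu_k\mu_k'g_k^2 .
\]
Since $\av{A^2}=N-1$ and $\av{Z_kY_k^2}=4/N$, exponentiation yields
\begin{equation}
 f_1=\gamma(N-1)s,\qquad f_{k+1}=\frac{4\gamma}N\Big(\mu_k\mu_k's+\frac{\mu_k^2}2s^2\Big)\quad(1\le k\le L).
\end{equation}
By induction, every $\mu_k$ and $\mu_k'$ is positive. Elements of $\eps\MM$ are symmetric through order $\eps^{n_{L+1}}$. Therefore
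\[
 U-U^T=2\mu_{L+1}\eps^{n_{L+1}}(S-S^T)+O(\eps^{n_{L+1}+1}).
\]
\emph{For every $N\ge3$, all $a,b,r>0$, and every sufficiently small $\gamma>0$, the strictly convex game \eqref{eq:stakes} thus has}
\begin{equation}
 \nu=6\cdot2^{\lfloor(N-1)/6\rfloor}-3 .
 \label{eq:ring}
\end{equation}
For instance, $61$ agents give $\nu=6141$ and $\ep\asymp\tau^{12280}$.

\section{Discussion and conclusions}\label{sec:discussion}
Two features of the two-agent game fail in networks. Equivalence of the agents no longer enforces detailed balance, as Eq.~\eqref{eq:seven} already shows. Nor does any fixed order of the expansion decide reversibility. For identical agents, symmetry of the drift through order $2N^{2N}$ does imply symmetry at all orders. By Eq.~\eqref{eq:main}, this threshold cannot be lowered to $\exp(N^\alpha)$ for any $\alpha<1$, even for unweighted pairwise coordination.

The delay originates in the two propagators of Eq.~\eqref{eq:master}. One describes how the network responds to an agent's own displacement, and the other describes how the present state will evolve. The agent's feedback depends on their product. Two small corrections can therefore combine into one of twice the order, which then enters the forecasts of the other agents. Both constructions repeat this step many times while keeping every intermediate correction symmetric.

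The results have a definite scope. They concern the branch that emerges from the myopic limit, with equal noises and quadratic costs, and they say nothing about other equilibria or about long foresight. The examples rely on exact symmetry, and we do not claim that the delay survives perturbation of the costs. The Cayley graphs are very large and have unbounded degree, so Eq.~\eqref{eq:main} is an asymptotic statement. We have not removed the logarithmic gaps in $\log\nu$. For agents that are not identical, our bounds on the largest finite onset order are $2^{\Omega(N)}$ and $2^{O(N^2\log N)}$.

For identical agents, however, the growth rate is determined up to those logarithms. The fifth-order law of a coordinating pair is replaced by a largest finite onset order of $\exp(N^{1+o(1)})$.

\appendix
\section*{Appendices}
\section{Convergence, the Nash property, and the finite-foresight bound}\label{app:conv}
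Let $|Y|_1$ be the sum of the absolute values of the entries of $Y$, and let $q=\max_i|Q_i|_1$. Write $R_i=\sum_{n\ge1}R_{i,n}\eps^n$, $U=\sum_{n\ge1}U_n\eps^n$, and $\alpha_n=\max_i|R_{i,n}|_1$. Each row of $U_n$ is a row of some $R_{i,n}$, so its absolute sum is at most $\alpha_n$. Equation~\eqref{eq:scaled} then gives
\[
 \alpha_1=q,\qquad \alpha_n\le3\sum_{k=1}^{n-1}\alpha_k\alpha_{n-k}\quad(n\ge2).
\]
Thus $\alpha_n\le3^{n-1}C_{n-1}q^n$, where $C_k$ are the Catalan numbers. Since $C_k\le4^{k-1}$ for $k\ge1$,
\begin{equation}
 \alpha_n\le\frac q4(12q)^{n-1}\qquad(n\ge2).
 \label{eq:catalan}
\end{equation}
The series converges for $12q|\eps|<1$.

Because $B=(\tau/r)(K+O(\eps))$, the matrix $B_{\rm s}$ is positive definite for small $\tau$, and the closed loop is stable. We admit deviations for which $e^{-t/\tau}\E|\bm x(t)|^2\to0$. If the others use their equilibrium feedback, It\^o's formula and Eq.~\eqref{eq:riccati} give
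\[
 J_i=\tfrac12\bm x(0)^TP_i\bm x(0)+\tau D\tr P_i+\frac r2\,\E\int_0^\infty e^{-t/\tau}\big(u_i-u_i^*(\bm x)\big)^2dt .
\]
Hence $u_i^*$ is a best response.

For Eq.~\eqref{eq:finite}, take a vertex-transitive graph with $b=\delta a$. Then $q=4\delta a+b=5b$ and $\lambda_{\min}(K)=b$. Put $y=12q\eps=60\theta^2\le\frac14$. By transitivity, all absolute row and column sums of $U_n$ are equal, so its operator norm is at most $\alpha_n$. Equation~\eqref{eq:catalan} gives
\[
 \|U+\eps K\|\le\frac{5\eps b}4\,\frac y{1-y}\le\frac{5\eps b}{12},\qquad\text{so}\qquad
 \tau\lambda_{\min}(B_{\rm s})\ge\frac{7\eps b}{12}.
\]
In particular, the branch is stable on the whole interval. If $\nu=2n-1$, then $n\ge2$ and
\[
 \tau\|B_{\rm a}\|\le\sum_{k\ge n}\alpha_k\eps^k\le\frac53\,\eps b\,y^{n-1}.
\]
Using Eq.~\eqref{eq:twosided}, $\|B_{\rm a}\|_F^2\le N\|B_{\rm a}\|^2$, and $\tr B\ge N\lambda_{\min}(B_{\rm s})$, we find
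\[
 \ep\le(20/7)^2y^{2n-2}\le9y^{\nu-1}.
\]
Finally, $U-U^T$ is analytic for $|y|<1$ and not identically zero. It therefore vanishes at finitely many points of $0<y\le\frac14$, and by Eq.~\eqref{eq:twosided} so does $\ep$.

\section{Low-order consistency checks}\label{app:checks}
\subsection{Two agents}
For a single edge with $a=1$, let $K_0=\diag K$, so that $K=K_0-A$. Expanding Eqs.~\eqref{eq:master} and \eqref{eq:phi} gives $U_1=-K$, $\Phi(K)=K_0K+I-A$, $U_2=K^2+I-A$, and
\[
 U_3=-\Phi(U_2+K^2)-KU_2-2\Phi(K)K-K^3+K_0(U_2+K^2)+\diag(U_2+K^2)K .
\]
Modulo symmetric matrices, $U_3\equiv KA+2AK-K_0A\equiv2AK_0$. Restoring $a$, we obtain
\[
 B_{12}-B_{21}=\frac{2a^2(b_1-b_2)}{r^3}\tau^5+O(\tau^7),
\]
in agreement with \cite{dey}.

\subsection{Vertex-transitive graphs}
Set $a=1$ and $T=A\circ A^2$. Write Eq.~\eqref{eq:master} as $U=\int_0^\infty e^{-s}\widetilde FM\,ds$, with $\widetilde F=-\eps\Phi(M)-\av{UM}U$. Subscripts denote orders in $\eps$.

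By Eq.~\eqref{eq:phitrans}, the first two orders of $\widetilde F$, $U$, and $M$ are polynomials in $A$. Up to lower powers of $A$,
\[
 \widetilde F_1=U_1=A,\qquad M_1=sA,\qquad U_2=A^2,\qquad M_2=(s+s^2/2)A^2 .
\]
Up to polynomials in $A$, it follows that
\[
 \widetilde F_3=-(s+s^2/2)T,\qquad U_3=-2T,\qquad M_3=-2sT .
\]
All these matrices are symmetric, and hence so is $\widetilde F_4$. Modulo symmetric matrices,
\[
 U_4\equiv\int_0^\infty e^{-s}\big(\widetilde F_3M_1+\widetilde F_1M_3\big)ds\equiv-5TA-2AT ,
\]
which gives Eq.~\eqref{eq:seven}.

The vertices of the truncated tetrahedron are the ordered pairs $(i,j)$ of distinct elements of $\{1,2,3,4\}$. The matrix $T$ joins pairs with the same first entry, and $A-T$ joins $(i,j)$ to $(j,i)$. From $(i,j)$, a step of $T$ followed by a step of $A-T$ reaches $(k,i)$ with $k\notin\{i,j\}$. The opposite order reaches $(j,k)$. Hence $TA\ne AT$ and $\nu=7$.

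\end{document}
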